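# A Dichotomy for Nonexpansive Semigroups and the Equilibrium Problem over Their Fixed Point Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be an arbitrary semigroup. We study how fast averaging methods can approximate common fixed points of nonexpansive actions of $S$. A step may use any elements of $S$, the residual is measured on a finite subset of $S$, and the worst case is taken over actions and subsets. In Hadamard spaces the optimal residual after $n$ steps either decays at least geometrically or has exact order $n^{-1/2}$. The first case occurs if and only if every action with bounded orbits has a common fixed point. In Hilbert spaces the residual either decays at least geometrically or fails to be $O(n^{-1/2}\log^{-\beta}n)$ for every $\beta>1$. In the geometric case we obtain a proximal algorithm, with one semigroup evaluation per step, for strongly monotone Lipschitz-type equilibrium problems over the fixed point set in a Hilbert space. Under continuity and boundedness assumptions on the bifunction, its mean square error is at most $O(1/n)+\delta$. Any $\delta>0$ is reached by an instance-dependent choice of the sampling laws, without extra evaluations.

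**Keywords:** nonexpansive semigroup, equilibrium problem, fixed point property, rate of convergence, Hadamard space.

**AMS Subject Classification:** 47H09; 47H10; 47H20; 47J25; 90C33.

## 1 Introduction

Let $H$ be a real Hilbert space, let $f:H\times H\to\mathbb R$ vanish on the diagonal, and let $T=\{T_s\}_{s\in S}$ be a family of nonexpansive mappings of $H$ with a nonempty set $\mathrm{Fix}(T)$ of common fixed points. We consider the problem

$$\text{find }x^*\in \mathrm{Fix}(T)\text{ such that }f(x^*,y)\ge0\text{ for all }y\in \mathrm{Fix}(T).\tag{1.1}$$

The case of one mapping was studied in [8, 11]. Hai and Thuy [9] asked how to treat infinite families. For a one-parameter semigroup they proved weak convergence of

$$x^{n+1}=U_{\lambda_n}\Big(\frac1{s_n}\int_0^{s_n}T_tx^n\,dt\Big),\qquad U_\lambda(x):=\operatorname*{argmin}_{y\in H}\Big\{\lambda f(x,y)+\frac12\|y-x\|^2\Big\}.\tag{1.2}$$

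Every family generates a semigroup with the same common fixed points. We therefore let $S$ be any semigroup and ask what averaging over it can achieve.

The classical approach uses the ergodic theorems of Baillon [2] and Takahashi [18] and assumes that $S$ is amenable; see, for example, [13]. Rates of asymptotic regularity for one-parameter semigroups are given in [12]. Rates for the distance to the solution are available under regularity assumptions on the particular mappings [5, 10, 19]. Here we assume neither amenability nor regularity of the action.

Let $\varepsilon_n$ be the best worst-case residual attainable in $n$ averaging steps from a point within distance one of $\mathrm{Fix}(T)$ (Definition 2). An elementary argument gives $\varepsilon_n\le2/\sqrt n$ for every $S$. Our main result is that a slight improvement of this bound forces geometric convergence.

1. For actions on Hadamard spaces, either $\varepsilon_n\le Cq^n$ with $q<1$, or
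$$\frac1{40\sqrt n}\le\varepsilon_n\le\frac2{\sqrt n}\qquad\text{for all }n\ge1.$$
The first alternative holds exactly when every action with bounded orbits has a common fixed point (Theorem 3).
2. For actions on Hilbert spaces, either $\varepsilon_n\le Cq^n$ with $q<1$, or $\sum_n\varepsilon_n/\sqrt n=\infty$. The first alternative is equivalent to an error bound in terms of orbits, and it follows from the corresponding fixed point property (Theorem 2).
3. The same Hilbert space alternative governs (1.1). In the geometric case, under Assumption 4.1, replacing the integral in (1.2) by one random midpoint gives mean square error $O(1/n)+\delta$. The sampling laws needed for a given $\delta>0$ depend on the instance (Theorem 4). In the other case, averaging steps and proximal steps with $\lambda\le1$ admit no such bound (Proposition 1).

The geometric case includes all commutative semigroups, all groups and all left reversible semigroups. Free semigroups on two or more generators belong to the other case. The geometric rate is attained with one evaluation per step, using sampling laws that do not depend on the action.

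As in (1.2), the cost of a step does not depend on which elements of $S$ it uses. In particular, a power of a single mapping counts as one evaluation. Our model thus differs from the one in which Halpern's rate $1/n$ is optimal [15, 17]. For general $S$ the sampling laws are obtained nonconstructively.

The proofs use asymptotic centers as in Lim [16]. Products, ultralimits and successive halving of displacements come from the fixed point theory of groups; see Gromov [7]. Geometric convergence of successive asymptotic centers, each depending on a whole orbit, goes back to Goebel and Kirk [6]. The analysis of the proximal algorithm follows the two-time-scale approach of Wang and Bertsekas [19].

Section 2 collects the tools, and Section 3 proves the dichotomy. Section 4 treats problem (1.1). Examples are given in Section 5.

## 2 Preliminaries

A *Hadamard space* is a complete geodesic metric space in which the point $z_t$ at fraction $t$ of a segment $[z_0,z_1]$ satisfies, for every $y$,

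$$d(z_t,y)^2\le(1-t)d(z_0,y)^2+t\,d(z_1,y)^2-t(1-t)d(z_0,z_1)^2.\tag{2.1}$$

We write $\mathrm{mid}(z_0,z_1)$ for $z_{1/2}$. Any four points of such a space satisfy

$$d(z_0,y_1)^2+d(z_1,y_0)^2\le d(z_0,y_0)^2+d(z_1,y_1)^2+d(z_0,z_1)^2+d(y_0,y_1)^2.\tag{2.2}$$

Balls are convex, and projections onto nonempty closed convex sets are nonexpansive [1, 4].

Throughout, $\mathcal X$ is either the class $\mathcal H$ of real Hilbert spaces or the class $\mathcal C$ of Hadamard spaces. An *action* of $S$ on $X\in\mathcal X$ is a family of nonexpansive mappings $T_s:X\to X$ with $T_{st}=T_sT_t$. No continuity in $s$ is assumed. An action on a nonempty closed convex subset extends to $X$ by composition with the projection. For a nonempty finite set $F\subset S$, put

$$D_F(x):=\max_{s\in F}d(x,T_sx),\qquad D(x):=\sup_{s\in S}d(x,T_sx),\qquad \Delta(x):=\operatorname{dist}(x,\mathrm{Fix}(T)).$$

The set $\mathrm{Fix}(T)$ is closed and convex. If it is empty, then $\Delta=\infty$.

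**Definition 1.** The semigroup $S$ has the *fixed point property* in $\mathcal X$ if every action with bounded orbits on a space in $\mathcal X$ has a common fixed point. We denote by $\kappa_{\mathcal X}(S)\in[0,\infty]$ the least constant such that
$$\Delta(x)\le\kappa_{\mathcal X}(S)\,D(x)$$
for all actions in $\mathcal X$ with a common fixed point and all $x\notin\mathrm{Fix}(T)$.

**Definition 2.** For $\mathcal X=\mathcal H$, let $\operatorname{co}A$ be the closed convex hull of $A$. For $\mathcal X=\mathcal C$, let it be the union of the segments with endpoints in $A$. The points reachable from $x$ in $n$ *averaging steps* form the set $K_n(x)$, where
$$K_0(x):=\{x\},\qquad K_{n+1}(x):=\operatorname{co}\Big(K_n(x)\cup\bigcup_{s\in S}T_sK_n(x)\Big).$$
We set
$$\varepsilon_n=\varepsilon_n^{\mathcal X}(S):=\sup\ \inf_{z\in K_n(x)}D_F(z).$$
The supremum is over all actions in $\mathcal X$, all $x$ with $\Delta(x)\le1$, and all nonempty finite $F\subset S$.

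In a Hilbert space, a Mann step, a Halpern step and the integral in (1.2) are averaging steps. The infimum permits full knowledge of the action, so lower bounds on $\varepsilon_n$ also apply to adaptive and randomized averaging methods. The sequence $\{\varepsilon_n\}$ is nonincreasing, and $K_n(x)\subset B(p,d(x,p))$ for each $p\in\mathrm{Fix}(T)$. Here $B$ denotes a closed ball.

Both classes $\mathcal X$ are closed under rescaling of the metric, finite or countable pointed $\ell^2$-products, and ultralimits (see [4]). Recall that the ultralimit of pointed spaces $(X_i,x_i)$ consists of the families at bounded distance from $(x_i)$, with the limit distance and with families at distance zero identified. Our index sets are directed, and our ultrafilters contain their tails. Actions on the $X_i$ induce an action on the ultralimit if $\sup_id(x_i,T_sx_i)<\infty$ for each $s$. For a constant family we obtain an *ultrapower*, which extends the original space and action.

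**Lemma 1** (asymptotic centers; see [1, 16]). *Let $\{A_i\}$ be a filter base of nonempty bounded subsets of a Hadamard space. The function $r(z):=\inf_i\sup_{y\in A_i}d(y,z)$ has a unique minimizer $c$, and $r(c)^2+d(z,c)^2\le r(z)^2$ for all $z$.*

We use the following consequence.

**Lemma 2.** *Let $(z_i)$ be a bounded net in a closed convex set $M$, with $d(z_i,T_sz_i)\to0$ for each $s\in S$. Then $M$ contains a common fixed point.*

*Proof.* Apply Lemma 1 to the tails of the net. We have $r(T_sc)\le r(c)$ and $r(P_Mc)\le r(c)$. By uniqueness, $T_sc=c=P_Mc$. □

A *weight* is a finitely supported function $w:S\to[0,\infty)$. Weights are directed by the pointwise order. Define

$$\varphi_w(x):=\inf_{z\in X}\Big\{d(x,z)^2+\sum_sw(s)\,d(z,T_sz)^2\Big\}.$$

**Lemma 3.** *The following statements hold for every action.*

(a) *$\sqrt{\varphi_w}$ is $1$-Lipschitz and nondecreasing in $w$. If $w\ge1$ on $F$, then $D_F^2\le5\varphi_w$.*

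(b) *$\sup_w\varphi_w(x)=\Delta(x)^2$.*

*Proof.* (a) The function $\sqrt{\varphi_w}$ is an infimum of $1$-Lipschitz functions, each nondecreasing in $w$. For the last assertion use
$$d(x,T_sx)^2\le\big(2d(x,z)+d(z,T_sz)\big)^2\le5\big(d(x,z)^2+d(z,T_sz)^2\big).$$

(b) Clearly $\varphi_w\le\Delta^2$. If $\sup_w\varphi_w(x)<\rho^2$, choose $z_w$ at which the expression defining $\varphi_w(x)$ is less than $\rho^2$. Then $z_w\in B(x,\rho)$ and $d(z_w,T_sz_w)\to0$ for each $s$. Lemma 2 gives $\Delta(x)\le\rho$. □

**Lemma 4.** (a) *Let $K\subset X$ be nonempty and bounded, with $\inf_KD_F\le a$ for every $F$. Then some ultrapower of $X$ contains a point $z$ with $D(z)\le a$ and $d(z,y)\le\sup_{v\in K}d(v,y)$ for all $y\in X$.*

(b) *Let $X=X_0\subset X_1\subset\cdots$ be successive ultrapowers, and let $x\in X$. If $z_i\in X_i$ satisfy $d(x,z_i)\le\rho$ and $D(z_i)\to0$, then $\Delta(x)\le\rho$ in $X$.*

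*Proof.* (a) Choose $z_{F,j}\in K$ with $D_F(z_{F,j})\le a+1/j$, and take the point represented by this net.

(b) At a point of an ultrapower, the expression defining $\varphi_w(x)$ is a limit of its values in the original space. Hence $\varphi_w(x)$ is the same in all $X_i$, and
$$\varphi_w(x)\le\rho^2+D(z_i)^2\sum_sw(s).$$
Let $i\to\infty$ and apply Lemma 3(b). □

The next estimate determines the threshold $n^{-1/2}$ in the dichotomy.

**Lemma 5.** *If $D(x)<\infty$ and $n\ge1$, then $K_n(x)\subset B(x,2\sqrt n\,D(x))$.*

*Proof.* Let $O:=\{x\}\cup\{T_sx:s\in S\}$. Since $T_sO\subset O$, the mappings $T_s$ do not increase the distance to $O$. We show that the operation $\operatorname{co}$ increases the supremum of the squared distance to $O$ by at most $D(x)^2$. Take points $z_i$ and $y_i\in O$ with $d(z_i,y_i)\le\rho$.

*Case 1: $\mathcal X=\mathcal H$.* For convex combinations $z=\sum_it_iz_i$ and $\bar y=\sum_it_iy_i$,
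$$\sum_it_i\|z-y_i\|^2=\|z-\bar y\|^2+\sum_it_i\|y_i-\bar y\|^2\le\rho^2+\sum_it_i\|y_i-x\|^2\le\rho^2+D(x)^2.$$

*Case 2: $\mathcal X=\mathcal C$.* For $z_t\in[z_0,z_1]$, inequalities (2.1) and (2.2) give
$$\begin{aligned}(1-t)d(z_t,y_0)^2+t\,d(z_t,y_1)^2&\le\big((1-t)^2+t^2\big)\rho^2\\&\quad+t(1-t)\big[d(z_1,y_0)^2+d(z_0,y_1)^2-d(z_0,z_1)^2\big]\\&\le\rho^2+t(1-t)d(y_0,y_1)^2\le\rho^2+D(x)^2.\end{aligned}$$

In both cases the new point has squared distance at most $\rho^2+D(x)^2$ from $O$, and this bound passes to limits. By induction, $\operatorname{dist}(z,O)\le\sqrt n\,D(x)$ on $K_n(x)$. Finally, $O\subset B(x,D(x))$. □

## 3 Contraction of the random midpoint mapping and the dichotomy

Whenever $\kappa_{\mathcal X}(S)<\infty$, we fix a finite $\kappa\ge\max\{1,\kappa_{\mathcal X}(S)\}$ and put
$$\alpha:=\frac1{80\kappa^2},\qquad q:=1-2\alpha.$$
A *law* is a finitely supported probability measure on $S$. The error bound provides, for each action and each point, an element of $S$ that moves this point far. We first show that a single law serves all actions and all points.

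**Lemma 6.** *Suppose $\kappa_{\mathcal X}(S)<\infty$. For every weight $w$ and every $\eta>0$ there is a law $\nu$ such that*
$$\varphi_w(x)\le2\kappa^2\sum_s\nu(s)\,d(x,T_sx)^2+\eta\Delta(x)^2\tag{3.1}$$
*for all actions in $\mathcal X$ with a common fixed point and all $x$.*

*Proof.* For a nonempty finite $E\subset S$, let $V_E\subset\mathbb R^E$ consist of the vectors
$$\big(\varphi_w(x)-\eta\Delta(x)^2-2\kappa^2d(x,T_sx)^2\big)_{s\in E}$$
arising from all such actions and points. Each of the three terms is additive under $\ell^2$-products and homogeneous of degree two under rescaling. Thus $V_E$ is convex.

Suppose that some $V_E$ misses the open positive orthant. Separation gives a nonzero vector $\nu\ge0$ with $\langle\nu,v\rangle\le0$ on $V_E$. After normalization, this is (3.1).

Otherwise, for each $E$ we can rescale to obtain an action and a point $x_E$ with
$$\varphi_w(x_E)=1,\qquad\Delta(x_E)^2<\frac1\eta,\qquad D_E(x_E)^2<\frac1{2\kappa^2}.$$
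Take the ultralimit over $E$, and let $x=(x_E)$. The bound on $\Delta(x_E)$ ensures that the limit action exists and has a common fixed point. Moreover, $D(x)^2\le1/(2\kappa^2)$. By Definition 1 there is a common fixed point $z=(z_E)$ with $d(x,z)^2\le1/2$. Since $w$ has finite support,
$$1=\lim_E\varphi_w(x_E)\le\lim_E\Big\{d(x_E,z_E)^2+\sum_sw(s)d(z_E,T_sz_E)^2\Big\}\le\frac12,$$
a contradiction. □

**Theorem 1.** *Suppose $\kappa_{\mathcal X}(S)<\infty$. Given $w$ and $\eta>0$, let $\nu$ be as in Lemma 6 and put $w':=w+\nu/\alpha$. For every action in $\mathcal X$ with a common fixed point and every $x$,*
$$\sum_s\nu(s)\,\varphi_w\big(\mathrm{mid}(x,T_sx)\big)\le q\,\varphi_{w'}(x)+\eta\Delta(x)^2.\tag{3.2}$$

*Proof.* Write $y_s:=\mathrm{mid}(x,T_sx)$ and $M:=\sum_s\nu(s)d(x,T_sx)^2$, and let $\Phi$ be the left side of (3.2). For any $z$, we have $d(T_sx,z)\le d(x,z)+d(z,T_sz)$. Hence (2.1) and Young's inequality yield
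$$d(y_s,z)^2\le(1+\alpha)d(x,z)^2+\frac1\alpha d(z,T_sz)^2-\frac14d(x,T_sx)^2.$$
Add $\sum_tw(t)d(z,T_tz)^2$, average over $s$, and take the infimum over $z$. This gives
$$\Phi\le(1+\alpha)\varphi_{w'}(x)-M/4.\tag{3.3}$$
On the other hand, Lemma 3(a) and (3.1) give
$$\Phi\le2\varphi_w(x)+M/2\le5\kappa^2M+2\eta\Delta(x)^2.\tag{3.4}$$
Multiplying (3.4) by $4\alpha$ and adding (3.3) eliminates $M$:
$$(1+4\alpha)\Phi\le(1+\alpha)\varphi_{w'}(x)+8\alpha\eta\Delta(x)^2.$$
Since $8\alpha\le1$, we have $1+\alpha\le(1-2\alpha)(1+4\alpha)$, and (3.2) follows. □

We iterate this construction backwards. Given $(w,\eta,n)$, set $w_n:=w$. For $k=n-1,\dots,0$, let $\nu_k$ be the law of Lemma 6 for $(w_{k+1},\eta)$, and put $w_k:=w_{k+1}+\nu_k/\alpha$. We call $(\nu_0,\dots,\nu_{n-1})$ a *$(w,\eta,n)$-schedule*. Its construction does not refer to any particular action.

**Corollary 1.** *Suppose $\kappa_{\mathcal X}(S)<\infty$, and fix $F$ and $n$. Draw $s_0,\dots,s_{n-1}$ independently from a $(\mathbf 1_F,2\alpha q^n,n)$-schedule. For every action in $\mathcal X$ with a common fixed point, the iteration $x^{k+1}=\mathrm{mid}(x^k,T_{s_k}x^k)$ satisfies*
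$$\mathbb E\,D_F(x^n)^2\le10\,q^n\Delta(x^0)^2.$$

*Proof.* We have $\Delta(x^k)\le\Delta(x^0)$. Iterating (3.2) gives
$$\mathbb E\varphi_{w_n}(x^n)\le\Big(q^n+\frac{2\alpha q^n}{1-q}\Big)\Delta(x^0)^2=2q^n\Delta(x^0)^2.$$
Now apply Lemma 3(a). □

We can now prove the dichotomy.

**Theorem 2.** *Let $S$ be any semigroup and $\mathcal X\in\{\mathcal H,\mathcal C\}$. Then $\varepsilon_n\le2/\sqrt n$ for all $n\ge1$, and the following are equivalent:*

(i) *$\kappa_{\mathcal X}(S)<\infty$;*

(ii) *$\varepsilon_n\le Cq_0^n$ for some $C>0$, some $q_0\in(0,1)$ and all $n$;*

(iii) *$\sum_{n\ge1}\varepsilon_n/\sqrt n<\infty$.*

*These conditions hold whenever $S$ has the fixed point property in $\mathcal X$.*

*Proof.* **Claim 1.** $\varepsilon_n\le2/\sqrt n$.

Let $p$ be a common fixed point with $d(x^0,p)\le1$. Put $x^{k+1}=\mathrm{mid}(x^k,T_sx^k)$, where $s\in F$ attains $D_F(x^k)$. By (2.1),
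$$d(x^{k+1},p)^2\le d(x^k,p)^2-\tfrac14D_F(x^k)^2.$$
Thus $\sum_{k<n}D_F(x^k)^2\le4$, and the points $x^0,\dots,x^{n-1}$ lie in $K_n(x^0)$.

**Claim 2.** (i) ⇒ (ii) ⇒ (iii).

The first implication follows from Corollary 1, because $x^n\in K_n(x^0)$. The second is clear.

**Claim 3.** (iii) ⇒ (i).

By Cauchy condensation, there is an integer $J\ge0$ with
$$\sum_{j\ge J}2^{(j+3)/2}\varepsilon_{2^j}\le\frac12.$$
Consider any action and any $x$ with $0<\Delta(x)<\infty$. Rescale so that $\Delta(x)=1$, and let $p$ be the nearest common fixed point.

Apply Lemma 4(a) to $K_{2^J}(x)$ and use Lemma 5. We obtain a point $z_J$ in an ultrapower such that
$$d(x,z_J)\le2^{J/2+1}D(x),\qquad D(z_J)\le\varepsilon_{2^J},\qquad d(z_J,p)\le1.$$
Repeat this with $K_{2^{j+1}}(z_j)$ for $j\ge J$. In successive ultrapowers we get points with
$$d(z_j,z_{j+1})\le2^{(j+3)/2}\varepsilon_{2^j},\qquad D(z_{j+1})\le\varepsilon_{2^{j+1}},\qquad d(z_{j+1},p)\le1.$$
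Lemma 4(b) now gives $1=\Delta(x)\le2^{J/2+1}D(x)+1/2$. Hence $\kappa_{\mathcal X}(S)\le2^{J/2+2}$.

**Claim 4.** The fixed point property implies (i).

If (i) fails, there are actions on spaces $X_j$ and points $x_j$ with $\Delta(x_j)=1$ and $D(x_j)\le2^{-j}$. Let $S$ act coordinatewise on
$$\Big\{(z_j):\ \sum_jd(z_j,x_j)^2<\infty\Big\}.$$
This action is well defined and has bounded orbits, since $d(T_sz_j,x_j)\le d(z_j,x_j)+2^{-j}$. A common fixed point would satisfy $d(z_j,x_j)\ge1$ for all $j$, which is impossible. □

In particular, a bound $\varepsilon_n=O(n^{-1/2}\log^{-\beta}n)$ with $\beta>1$ forces geometric decay. In Hadamard spaces the logarithmic gap disappears.

**Theorem 3.** *Let $S$ be any semigroup and $\mathcal X=\mathcal C$. If $S$ has the fixed point property in $\mathcal C$, then $\varepsilon_n$ decays at least geometrically. Otherwise,*
$$\frac1{40\sqrt n}\le\varepsilon_n\le\frac2{\sqrt n}\qquad\text{for all }n\ge1.$$

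*Proof.* By Theorem 2, it suffices to derive the fixed point property from the inequality $\varepsilon_n<1/(40\sqrt n)$ for a single $n$.

Consider an action on a Hadamard space $X$ and a point $x$ with $0<D(x)<\infty$. Rescale so that $D(x)=\theta:=1/(8\sqrt n)$. The Euclidean cone over $X$ is $[0,\infty)\times X$, with $\{0\}\times X$ collapsed to a point and with metric
$$\hat d\big((t,z),(t',z')\big)^2=(t-t')^2+4tt'\sin^2\frac{\beta(z,z')}2,\qquad\beta:=\min\{d,\pi\}.$$
It is a Hadamard space by Berestovskii's theorem [4, Theorem II.3.14]. Note that
$$\hat d\big((t,z),(t',z')\big)\ge\frac2\pi\sqrt{tt'}\,\beta(z,z').\tag{3.5}$$

The formula $\hat T_s(t,z):=(t,T_sz)$ defines an action on the cone that fixes the apex. The point $\hat x:=(1,x)$ has $\Delta(\hat x)\le1$ and $D(\hat x)\le\theta$. Lemma 5 gives $K_n(\hat x)\subset B(\hat x,1/4)$.

Since $\varepsilon_n<\theta/5$, for every $F$ this ball contains a point $(t,z)$ with $D_F(t,z)<\theta/5$. Here $t\ge3/4$, so (3.5) gives
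$$\beta(x,z)\le\frac{\pi}{4\sqrt3}<\frac12,\qquad\beta(z,T_sz)\le\frac{2\pi\theta}{15}<\frac\theta2\quad(s\in F).$$
These numbers are less than $\pi$, so they are distances in $X$. We have shown that for every $F$ there is $z\in X$ with
$$d(x,z)\le4\sqrt n\,D(x),\qquad D_F(z)\le D(x)/2.$$
This statement is invariant under rescaling, and it is trivial when $D(x)=0$.

Starting from $z_0=x$, Lemma 4(a) now produces points in successive ultrapowers with
$$d(z_i,z_{i+1})\le4\sqrt n\,D(z_i),\qquad D(z_{i+1})\le D(z_i)/2.$$
By Lemma 4(b), $\Delta(x)\le8\sqrt n\,D(x)<\infty$. The action on $X$ therefore has a common fixed point. □

## 4 Midpoint algorithm for the equilibrium problem over fixed point sets

We return to (1.1), where $T$ is an action of $S$ on a Hilbert space $H\ne\{0\}$.

**Assumption 4.1.**

**(A1)** There are $\gamma,L>0$ such that, for all $x,y,z\in H$,
$$f(x,y)+f(y,x)\le-\gamma\|x-y\|^2,\qquad f(x,y)+f(y,z)\ge f(x,z)-L\|x-y\|\|y-z\|.$$

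**(A2)** Each $f(x,\cdot)$ is convex and lower semicontinuous, and each $f(\cdot,y)$ is upper semicontinuous.

**(A3)** On every bounded set, $|f(x,y)|\le G\|x-y\|$ for some constant $G$.

**(A4)** $\mathrm{Fix}(T)\ne\emptyset$.

The second inequality in (A1) follows from the Lipschitz-type condition of [9] by the Cauchy–Schwarz inequality. We will not need $U_\lambda$ to be a contraction.

Under these assumptions (1.1) has a unique solution $x^*$ [3]. It minimizes the continuous convex function $f(x^*,\cdot)$ on $\mathrm{Fix}(T)$. Thus there is $b\in H$ with
$$f(x^*,y)\ge\langle b,y-x^*\rangle\quad(y\in H),\qquad\langle b,z-x^*\rangle\ge0\quad(z\in\mathrm{Fix}(T)).\tag{4.1}$$

Suppose $\kappa_{\mathcal H}(S)<\infty$, and let $\kappa,\alpha,q$ be as in Section 3.

**Algorithm 1** (Random midpoint algorithm).

**Step 0.** Choose $x^0\in H$, an integer $n\ge1$ and a weight $w$. Put $m:=\max\{4L^2/\gamma^2,320\kappa^2\}$. Take a $(w,(n+m)^{-2},n)$-schedule and set $k=0$.

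**Step 1.** Draw $s_k$ from $\nu_k$, independently of the past, and compute
$$y^k=\frac12\big(x^k+T_{s_k}x^k\big),\qquad x^{k+1}=U_{\lambda_k}y^k,\qquad\lambda_k:=\frac2{\gamma(k+m)}.$$

**Step 2.** Increase $k$ by one. If $k<n$, return to Step 1.

Fix $\rho>0$ with $\rho\ge\max\{\|x^0-x^*\|,3\|b\|/\gamma\}$. Let $G$ be the constant of (A3) for the ball $\mathcal B:=B(x^*,\rho)$.

**Theorem 4.** *Suppose that Assumption 4.1 holds and $\kappa_{\mathcal H}(S)<\infty$. For every $\delta>0$ there is a weight $w_\delta$, depending on the instance, such that for all $w\ge w_\delta$ and all $n\ge1$ Algorithm 1 satisfies*
$$\mathbb E\|x^n-x^*\|^2\le\frac{5mG^2}{\gamma^2(n+m)}+\delta.$$

*Proof.* Put $R:=G/\gamma$. By (4.1), $\|b\|\le G$. Strong monotonicity at two antipodal points of $\mathcal B$ gives $\rho\le R$.

**Claim 1.** If $u=U_\lambda y$ and $\lambda\le\lambda_0$, then
$$(1+\lambda\gamma)\|u-x^*\|^2\le\|y-x^*\|^2-2\lambda\langle b,y-x^*\rangle+2\lambda^2\|b\|^2.\tag{4.2}$$

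The optimality condition for $u$ gives, for every $z$,
$$\|u-z\|^2\le\|y-z\|^2-\|u-y\|^2+2\lambda[f(y,z)-f(y,u)].\tag{4.3}$$
By (A1) and (4.1),
$$\begin{aligned}f(y,x^*)-f(y,u)&\le f(u,x^*)+L\|y-u\|\|u-x^*\|\\&\le-\langle b,u-x^*\rangle-\gamma\|u-x^*\|^2+L\|y-u\|\|u-x^*\|.\end{aligned}$$
Insert this in (4.3) with $z=x^*$, and use
$$-2\lambda\langle b,u-y\rangle\le\tfrac12\|u-y\|^2+2\lambda^2\|b\|^2,$$
$$2\lambda L\|y-u\|\|u-x^*\|\le\tfrac12\|u-y\|^2+2\lambda^2L^2\|u-x^*\|^2.$$
Since $2\lambda L^2\le\gamma$, we obtain (4.2).

**Claim 2.** All iterates lie in $\mathcal B$, and $\|x^{k+1}-y^k\|\le\lambda_kG$.

We have $\|y^k-x^*\|\le\|x^k-x^*\|$. For $y\in\mathcal B$, the right side of (4.2) is at most
$$\rho^2\big(1+\tfrac23\lambda\gamma+\tfrac29\lambda^2\gamma^2\big)\le(1+\lambda\gamma)\rho^2.$$
This proves the first assertion by induction. Taking $z=y$ in (4.3) gives $\|u-y\|^2\le-\lambda f(y,u)\le\lambda G\|u-y\|$, which proves the second.

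**Claim 3.** The numbers $e_k:=\big(\mathbb E\varphi_{w_{k+1}}(y^k)\big)^{1/2}$ satisfy $e_k\le mR/(k+m)$ for $0\le k<n$.

Since $\Delta\le R$ on $\mathcal B$, we have $e_0\le R$. For $k\ge1$, combine Theorem 1, Lemma 3(a), Claim 2 and $\sqrt q\le1-\alpha$ to get
$$e_k\le(1-\alpha)(e_{k-1}+\lambda_{k-1}G)+\frac R{k+m}.$$
As $\alpha\ge4/m$, the induction hypothesis gives
$$(k+m)e_k\le(1-\alpha)\Big(1+\frac1m\Big)(m+2)R+R\le\Big(1-\frac3m\Big)(m+2)R+R\le mR.$$

**Claim 4.** Put $\zeta:=\gamma\delta/2$. There is a weight $w_\delta$ such that
$$-\langle b,y-x^*\rangle\le G\sqrt{\varphi_{w_\delta}(y)}+\zeta\qquad\text{for all }y\in\mathcal B.$$

Otherwise, every weight $v$ admits a point $y_v\in\mathcal B$ violating the corresponding inequality. Choose $z_v$ with
$$\|y_v-z_v\|^2+\sum_sv(s)\|z_v-T_sz_v\|^2\le\Big(\sqrt{\varphi_v(y_v)}+\frac\zeta{2G}\Big)^2.$$
The right side is at most $(\rho+\zeta/(2G))^2$. Hence the net $(z_v)$ is bounded, and $\|z_v-T_sz_v\|\to0$ for each $s$. Since $\|b\|\le G$, it lies in the half-space $\{z:\langle b,z-x^*\rangle\le-\zeta/2\}$. By Lemma 2 this half-space meets $\mathrm{Fix}(T)$, contrary to (4.1).

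We now finish the proof. Let $w\ge w_\delta$, so that $w_{k+1}\ge w_\delta$ for all $k$. Write $a_k:=\mathbb E\|x^k-x^*\|^2$ and $j:=k+m$. The four claims give
$$\Big(1+\frac2j\Big)a_{k+1}\le a_k+2\lambda_k(Ge_k+\zeta)+2\lambda_k^2G^2\le a_k+\frac{(4m+8)R^2}{j^2}+\frac{2\delta}j.$$
Multiply by $j(j+1)$. Since $m\ge320$,
$$(j+1)(j+2)a_{k+1}\le j(j+1)a_k+5mR^2+2\delta(j+1).$$
Summing over $k<n$, with $N:=n+m$, we obtain
$$N(N+1)a_n\le\big(m(m+1)+5mn\big)R^2+\delta N(N+1).$$
Thus $a_n\le5mR^2/N+\delta$. □

*Remark 1.* Enlarging $w$ changes which elements of $S$ are sampled, but not the number of evaluations. The weight plays the role of the integration length $s_n$ in (1.2).

The condition on $S$ is necessary for methods of this type.

**Proposition 1.** *Suppose $\kappa_{\mathcal H}(S)=\infty$. For every $n\ge1$ there is an instance satisfying Assumption 4.1, with $\gamma=L=1$, $\rho=3$ and $G=4$, that has the following property. Every point obtained from $x^0$ by $n$ averaging steps and any number of proximal steps with $\lambda\le1$ is at distance at least $1/2$ from $x^*$.*

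*Proof.* Choose an action and $x^0$ with $\Delta(x^0)=1$ and $D(x^0)\le1/(4\sqrt n)$. Let $f(x,y):=\langle x-x^0,y-x\rangle$. Then $x^*$ is the projection of $x^0$ onto $\mathrm{Fix}(T)$, $b=x^*-x^0$, and the constants are as stated.

The mapping $U_\lambda y=(1-\lambda)y+\lambda x^0$ preserves each convex set $K_k(x^0)$. All the points in question therefore lie in $K_n(x^0)$, which is contained in $B(x^0,1/2)$ by Lemma 5. □

## 5 Examples

*Example 1 (left reversible semigroups).* Suppose that any two nonempty right ideals of $S$ intersect. This includes commutative semigroups, groups and discrete left amenable semigroups. Following [16], apply Lemma 1 to the sets $\{T_tx:t\in I\}$, where the orbit of $x$ is bounded and $I$ runs over the nonempty right ideals.

Since $sI$ is again a right ideal, $r(T_sc)\le r(c)$. Hence $c$ is a common fixed point, and $d(x,c)\le r(x)\le D(x)$. Corollary 1 and Theorem 4 therefore hold with $\kappa=1$ and $q=39/40$ for all these semigroups. This covers the setting of [9].

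*Example 2 (left reversibility is not necessary).* Let $S$ be a monoid generated by elements that have a left or a right inverse. Apply Lemma 1 to a single bounded orbit $A=\{T_sx:s\in S\}$.

If $uv=1$, then $T_uA=A$, so $r(T_uc)\le r(c)$ and $T_uc=c$. Let $r'$ be the radius function of $T_vA\subset A$. Since $T_uT_vA=A$, we have $r'(z)\ge r(T_uz)\ge r(c)$ for all $z$. Both $c$ and $T_vc$ attain this bound, so $T_vc=c$. Thus $c$ is a common fixed point, and again we may take $\kappa=1$.

An example is the monoid $\langle u,v_1,v_2\mid uv_1=uv_2=1\rangle$ considered in [14]. Its right ideals $v_1S$ and $v_2S$ are disjoint, since reduction of a word never deletes an initial $v_i$.

*Example 3 (explicit laws for groups).* Let a group act on a Hilbert space with $T_1=I$. Choose a nonempty finite symmetric set $\Sigma\supset\operatorname{supp}w$. Let $\mu$ be the average of the point mass at $1$ and the uniform law on $\Sigma$. Then $w\le c_w\mu$, where $c_w:=2|\Sigma|\max w$.

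Place the origin at the common fixed point nearest to $x$. The mappings $T_s$ are then orthogonal, and $P:=\sum_s\mu(s)T_s$ is self-adjoint with $0\le P\le I$. For $\nu:=\mu^{*N}$ and $z:=P^Nx$, Jensen's inequality and the spectral theorem give
$$\|x-z\|^2\le\sum_s\nu(s)\|x-T_sx\|^2,\qquad\sum_s\mu(s)\|z-T_sz\|^2=2\langle(I-P)P^{2N}x,x\rangle\le\frac{\Delta(x)^2}N.$$
So (3.1) holds for these actions when $N\ge\max\{1,c_w/\eta\}$. The schedule consists of lazy random walks, whether or not the group is amenable.

*Example 4 (the slow case).* Suppose $S$ is the disjoint union of two nonempty right ideals $S_+$ and $S_-$. A free semigroup on at least two letters has this form. For $0<\theta<\pi/2$, define an action on $\mathbb R^2$ by
$$T_sz:=\|z\|(\cos\theta,\pm\sin\theta),\qquad s\in S_\pm.$$
Its only common fixed point is $0$. For $x=(1,0)$, induction shows that every $z\in K_n(x)$ has first coordinate at least $\cos^n\theta$. If $F$ meets both ideals, then $D_F(z)\ge\|z\|\sin\theta$. Taking $\sin^2\theta=1/(n+1)$, we get
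$$\varepsilon_n^{\mathcal H}(S)\ge\frac1{\sqrt{e(n+1)}}.$$
The order $n^{-1/2}$ is thus exact already in Hilbert spaces, and Proposition 1 applies.

## 6 Conclusions

For averaging methods in which every semigroup element has the same cost, we have shown the following.

1. In Hadamard spaces, the optimal worst-case residual either decays at least geometrically or has exact order $n^{-1/2}$, according to whether the semigroup has the fixed point property.
2. In Hilbert spaces, the condition $\sum_n\varepsilon_n/\sqrt n<\infty$ already forces geometric decay.
3. In the geometric Hilbert space case, under Assumption 4.1, one random evaluation and one proximal step per iteration solve (1.1) with the bound of Theorem 4.

We do not know whether $\kappa_{\mathcal H}(S)<\infty$ implies the fixed point property in Hilbert spaces, or whether the slow Hilbert space case always satisfies $\varepsilon_n\ge c/\sqrt n$. The cone used in Theorem 3 is in general not a Hilbert space. Our lower bounds do not cover extrapolation methods, and for general $S$ we give no bound on the word length of the sampled elements.

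## References

[1] M. Bačák. *Convex Analysis and Optimization in Hadamard Spaces.* De Gruyter, Berlin, 2014.

[2] J.-B. Baillon. Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert. *C. R. Acad. Sci. Paris*, **280**:1511–1514, 1975.

[3] E. Blum and W. Oettli. From optimization and variational inequalities to equilibrium problems. *Math. Student*, **63**:123–145, 1994.

[4] M.R. Bridson and A. Haefliger. *Metric Spaces of Non-Positive Curvature.* Springer, Berlin, 1999.

[5] A. Freund and N. Pischke. Effective rates for continuous-time quasi-Fejér monotone dynamical systems. arXiv:2603.23708, 2026.

[6] K. Goebel and W.A. Kirk. A fixed point theorem for transformations whose iterates have uniform Lipschitz constant. *Studia Math.*, **47**:135–140, 1973.

[7] M. Gromov. Random walk in random groups. *Geom. Funct. Anal.*, **13**:73–146, 2003.

[8] T.N. Hai. Contraction of the proximal mapping and applications to the equilibrium problem. *Optimization*, **66**:381–396, 2017.

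[9] T.N. Hai and L.Q. Thuy. Contraction-mapping algorithm for the equilibrium problem over the fixed point set of a nonexpansive semigroup. *Math. Model. Anal.*, **24**:43–61, 2019.

[10] N. Hermer, D.R. Luke and A. Sturm. Random function iterations for consistent stochastic feasibility. *Numer. Funct. Anal. Optim.*, **40**:386–420, 2019.

[11] H. Iiduka and I. Yamada. A subgradient-type method for the equilibrium problem over the fixed point set and its applications. *Optimization*, **58**:251–261, 2009.

[12] U. Kohlenbach and A. Koutsoukou-Argyraki. Effective asymptotic regularity for one-parameter nonexpansive semigroups. *J. Math. Anal. Appl.*, **433**:1883–1903, 2016.

[13] A.T.-M. Lau, H. Miyake and W. Takahashi. Approximation of fixed points for amenable semigroups of nonexpansive mappings in Banach spaces. *Nonlinear Anal.*, **67**:1211–1225, 2007.

[14] A.T.-M. Lau and Y. Zhang. Fixed point properties of semigroups of non-expansive mappings. *J. Funct. Anal.*, **254**:2534–2554, 2008.

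[15] F. Lieder. On the convergence rate of the Halpern-iteration. *Optim. Lett.*, **15**:405–418, 2021.

[16] T.-C. Lim. Characterizations of normal structure. *Proc. Amer. Math. Soc.*, **43**:313–319, 1974.

[17] J. Park and E.K. Ryu. Exact optimal accelerated complexity for fixed-point iterations. *International Conference on Machine Learning*, 2022.

[18] W. Takahashi. A nonlinear ergodic theorem for an amenable semigroup of nonexpansive mappings in a Hilbert space. *Proc. Amer. Math. Soc.*, **81**:253–256, 1981.

[19] M. Wang and D.P. Bertsekas. Incremental constraint projection methods for variational inequalities. *Math. Program.*, **150**:321–363, 2015.
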